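# How Many Latent Bits Does a Policy Improvement Step Need? A Sharp Law for Control-Aware Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Control from high-dimensional observations relies on finding a small latent space. Control-aware representation learning (CARL) asks the latent model to be accurate for only two policies, the current one and its successor. We determine how much compression this allows.

Consider finite MDPs with a fixed action set, and two policies within total variation distance $\alpha$ at every observation. We ask for a stochastic encoder and a latent model, with no decoder, that reproduce both policies and their expected rewards. The KL consistency loss must be at most $\varepsilon$ for both policies at every observation. We prove that the worst-case number $B$ of latent bits satisfies

$$\log_2B=(1+o(1))\Big(\tfrac12\log_2(1/\varepsilon)+\boldsymbol\pi\alpha\sqrt{2/\varepsilon}\Big)$$

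as $\varepsilon\to0$, uniformly in $\alpha\in[0,1]$, where $\boldsymbol\pi=3.14\ldots$ The upper bound does not depend on the number of observations. The lower bound holds in deterministic MDPs and extends to continuous latent spaces. On the hard instances we also obtain the exact exponent of the cost of certifying a greedy or conservative step, and a sharp trade-off between bits and conservative iterations.

## 1 Introduction

A common way to control a system from images is to encode each observation, learn dynamics on the codes, and optimize a policy in the resulting model. E2C (Watter et al., 2015), PCC (Levine et al., 2020) and Dreamer (Hafner et al., 2020) follow this plan. They all penalize disagreement between the predicted next code and the code of the next observation.

CARL (Cui, Chow and Ghavamzadeh, 2020) ties this *consistency* loss to policy iteration. Its improvement guarantee involves only the policies before and after an update, and the representation is relearned between updates. This suggests that the latent space can be small, but the guarantee does not say how small. Two questions arise. **First**, how many latent bits does it take to make the losses small? **Second**, how does that number depend on the size of the update?

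Related analyses mostly take a representation as given and bound its value error (Gelada et al., 2019; Subramanian et al., 2022). The closest is Deep SPI (Delgrange et al., 2025), which proves safe improvement from local losses and a trust region. On the size of representations, Hutter (2014) obtains aggregations whose size is independent of the original process, without requiring consistent dynamics. Delimpaltadakis and Gleizer (2025) prove rate-distortion limits for partition-based abstractions of dynamical systems. We know of no published bound that relates latent size to step size.

In this paper, we answer both questions for the reward and consistency terms of CARL, with matching constants in the exponent. In the worst case, a greedy step needs $2^{(\sqrt2\boldsymbol\pi+o(1))/\sqrt\varepsilon}$ bits, and hence doubly exponentially many latent states. A number of bits polynomial in $1/\varepsilon$ suffices exactly when $\alpha=O(\sqrt\varepsilon\log(1/\varepsilon))$.

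Our proofs borrow several ideas. The construction uses trajectory trees (Kearns et al., 1999) and the coupling of nearby policies (Kakade and Langford, 2002; Schulman et al., 2015). It also uses the squared-sine density, which minimizes Fisher information on an interval (see Bickel, 1981). The lower bound uses information densities (Verdú and Han, 1994), a variational bound on KL (Nguyen et al., 2010), and a decoding argument in the spirit of random access codes (Ambainis et al., 2002). The sharp law comes from two further ingredients: a random budget of branchings, and a matching growth inequality for the information density.

## 2 Problem Formulation

Let $\langle\mathcal X,\mathcal A,r,P,\gamma\rangle$ be a finite MDP with rewards in $[0,1]$. A latent model consists of a space $\mathcal Z$, a stochastic encoder $E(\cdot|x)$, dynamics $F(\cdot|z,a)$, and rewards $\bar r(z,a)\in[0,1]$.

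We use the notation of Cui et al. A latent policy $\pi$ has dynamics $F_\pi$, reward $\bar r_\pi$ and value $V_\pi$. It induces the observation policy $\mu=\pi\circ E$, which has value $U_\mu$. Terms (II) and (IV) of their Theorem 1 are built from

$$L_{\rm II}(\pi,x)=\big|r_{\pi\circ E}(x)-(\bar r_\pi\circ E)(x)\big|,$$

$$L_{\rm IV}(\pi,x)=D_{\rm KL}\big((E\circ P_{\pi\circ E})(\cdot|x)\,\big\|\,(F_\pi\circ E)(\cdot|x)\big).$$

We call the two arguments of this KL divergence the *true* and *predicted* laws of the next latent state. KL is measured in nats.

**Definition.** An *$\varepsilon$-model of the step $\mu\to\mu_+$* is a latent model with policies $\pi,\pi_+$ such that $\pi\circ E=\mu$ and $\pi_+\circ E=\mu_+$. Both policies must have $L_{\rm II}=0$ and $L_{\rm IV}\le\varepsilon$ at every $x$. The *size* of the step is $\max_xD_{\rm TV}(\mu(\cdot|x),\mu_+(\cdot|x))$.

CARL also has two decoder terms. We omit them, because the standard simulation argument does not need them.

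**Lemma 1.** *In an $\varepsilon$-model, the latent gain $(V_{\pi_+}-V_\pi)\circ E$ differs from the true gain $U_{\mu_+}-U_\mu$ by at most $\gamma\sqrt{2\varepsilon}/(1-\gamma)^2$ at every observation.*

The proof is in Appendix C.

Let $B(\alpha,\varepsilon)$ be the least number such that every step of size at most $\alpha$, in every finite MDP with action set $\mathcal A$, has an $\varepsilon$-model with $\log_2|\mathcal Z|\le B(\alpha,\varepsilon)$. For general latent spaces we use the capacity $\mathrm{Cap}(E)$. This is the largest mutual information, in bits, between a random observation and its code, and it is at most $\log_2|\mathcal Z|$.

Throughout, bold $\boldsymbol\pi$ is the circle constant and

$$\Lambda=\boldsymbol\pi\alpha\sqrt{2/\varepsilon}.$$

## 3 A Capacity Perspective on CARL

Our main result is the following.

**Theorem 2.** *Fix $|\mathcal A|\ge2$ and $\eta\in(0,1)$. There are constants $c,C>0$ such that, for all $\alpha\in[0,1]$ and $\varepsilon\in(0,1/2]$,*

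$$c\,\varepsilon^{-1/2}\,2^{(1-\eta)\Lambda}\;\le\;B(\alpha,\varepsilon)\;\le\;C\,\varepsilon^{-1/2}\ln(1/\varepsilon)\,2^{(1+\eta)\Lambda}.$$

*In particular, $\log_2B=(1+o(1))(\frac12\log_2(1/\varepsilon)+\Lambda)$ as $\varepsilon\to0$, uniformly in $\alpha$.*

The two main factors have separate meanings. Consistency forces a code to anticipate about $\varepsilon^{-1/2}$ future steps. The two policies part ways about $\Lambda$ times during those steps, and each parting doubles what must be stored.

**The lower bound.** We define a deterministic MDP $\mathcal M_N$. An observation $x$ assigns a label $x_\omega\in\{0,1,2,3\}$ to every finite binary word $\omega$, with $x_\omega=0$ when $|\omega|\ge N$. Its two subtrees $x^0,x^1$ are given by $(x^i)_\omega=x_{i\omega}$. An action is a pair $(c,i)\in\{0,1,2,3\}\times\{0,1\}$. It leads to $x^i$ and earns $i\cdot\mathbf 1\{c=x_\emptyset\}$.

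Call a policy *admissible* if it always chooses $c=x_\emptyset$. Let $\mu_p$ be the admissible policy that chooses $i=1$ with probability $p$. Its value is $p/(1-\gamma)$ everywhere, and its greedy policy is the optimal policy $\mu_1$. Greedy and conservative policy iteration therefore both stay in the family $\{\mu_p\}$. Two bits suffice to execute any policy in this family.

**Theorem 3.** *Let $\eta\in(0,1)$, $\varepsilon\in(0,1/2]$, $N\ge1/\varepsilon$ and $0\le p\le p+\alpha\le1$. Consider a latent model of $\mathcal M_N$ on any measurable space, and latent policies $\pi,\pi_+$ that induce admissible policies. Suppose that, at every observation:*

- *$\pi\circ E$ chooses $i=1$ with probability at most $p$;*
- *$\pi_+\circ E$ chooses $i=1$ with probability at least $p+\alpha$;*
- *both policies have $L_{\rm IV}\le\varepsilon$.*

*Then $\mathrm{Cap}(E)\ge c\,\varepsilon^{-1/2}2^{(1-\eta)\Lambda}$, where $c>0$ depends only on $\eta$.*

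Appendix A gives the proof, together with a two-action variant. The theorem assumes nothing about latent rewards or about how $\pi_+$ was computed. It also applies to every loss that dominates $L_{\rm IV}$, including the Jensen upper bound $L_c$ that CARL trains on.

**The upper bound.** Our encoder stores a sampled future of both policies. For a number $\hat\alpha\in[\alpha,1]$, decompose

$$\mu=(1-\hat\alpha)\nu+\hat\alpha\nu_0,\qquad \mu_+=(1-\hat\alpha)\nu+\hat\alpha\nu_1,\tag{1}$$

where $\nu,\nu_0,\nu_1$ are policies. This is possible because $\min(\mu,\mu_+)$ has mass at least $1-\hat\alpha$ at every observation.

The encoder independently draws a depth $k\sim w$ and a branching budget $s\sim v$, and returns $\mathrm{Tree}(x,k,s)$. Appendix B specifies the distributions $w,v$ and the branching probabilities $\rho$.

> **Algorithm 1: $\mathrm{Tree}(x,k,s)$**
>
> 1. Draw $b\sim\mathrm{Bernoulli}(\rho(s))$.
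> 2. If $b=0$, draw $a_0=a_1\sim\nu(\cdot|x)$. Otherwise draw $a_0\sim\nu_0(\cdot|x)$ and $a_1\sim\nu_1(\cdot|x)$.
> 3. Create a root that stores $(k,s,b,a_0,a_1)$.
> 4. For each distinct $a\in\{a_0,a_1\}$, store a reward bit $R_a\sim\mathrm{Bernoulli}(r(x,a))$. If $k\ge1$, also draw $x'\sim P(\cdot|x,a)$ and attach $\mathrm{Tree}(x',k-1,s-b)$ as the $a$-child.

No observation is stored. The policy $\pi$ plays $a_0$ and $\pi_+$ plays $a_1$. The latent reward is $R_a$ for these actions and zero for the others. Apart from a rare reset, the dynamics move to the $a$-child.

**Theorem 4.** *Let $\eta\in(0,1)$ and $\varepsilon\in(0,1/2]$. For every finite MDP and every step of size at most $\alpha$, this construction gives an $\varepsilon$-model with*

$$\log_2|\mathcal Z|\le C\varepsilon^{-1/2}\ln(1/\varepsilon)\,2^{(1+\eta)\Lambda},$$

*where $C$ depends only on $\eta$ and $|\mathcal A|$.*

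Theorem 4 is an existence result for a prescribed pair of policies. The model need not be accurate for other policies, and in general $\pi_+$ need not be greedy in it. For the step $\mu_0\to\mu_\alpha$ in $\mathcal M_N$, however, $\pi_+$ is greedy: there $V_\pi\equiv0$, and only $a_1$ can have positive latent reward. On these instances, the exponent is thus attained by an actual step of latent policy iteration.

## 4 Consequences for Different Implementations

The results of this section are proved in Appendix C.

### 4.1 Certified Improvement

The step $\mu_p\to\mu_{p+\alpha}$ gains $\alpha/(1-\gamma)$. Say that an $\varepsilon$-model *certifies* the step if the error term of Lemma 1 is at most this gain. A smaller step is cheaper to represent at fixed $\varepsilon$, but it needs a smaller $\varepsilon$ to be certified. The two effects cancel in the exponent.

**Corollary 5.** *Let $\gamma\to1$ and $N\ge2^{14/(1-\gamma)}$. Over all steps $\mu_p\to\mu_{p+\alpha}$ in $\mathcal M_N$ with $\alpha>0$, the least number of latent bits in a certifying model is $2^{(2\boldsymbol\pi+o(1))/(1-\gamma)}$.*

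### 4.2 Conservative Updates

At a fixed loss level, relearning the representation more often does save bits. The next result gives the exchange rate.

**Corollary 6.** *Fix $\kappa>1/2$, and let $\varepsilon\to0$ and $N\ge1/\varepsilon$. Consider runs $\mu_{p_0},\dots,\mu_{p_T}$ in $\mathcal M_N$ with $0=p_0\le\dots\le p_T=1$, in which every step has an $\varepsilon$-model with at most $\varepsilon^{-\kappa}$ bits. The shortest such run has*

$$T=(1+o(1))\frac{\boldsymbol\pi\sqrt{2/\varepsilon}}{(\kappa-\frac12)\log_2(1/\varepsilon)}.$$

### 4.3 Gaussian and Deterministic Encoders

Consider a Gaussian encoder on $\mathbb R^{n_z}$ with covariance at least $\sigma^2I$ and with $\mathbb E[\|z\|^2\mid x]\le n_z\bar\sigma^2$. The Gaussian maximum-entropy bound gives $\mathrm{Cap}(E)\le n_z\log_2(\bar\sigma/\sigma)$. Theorem 3 therefore bounds its latent dimension from below.

Randomness in the encoder is necessary for Theorem 4.

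**Proposition 7.** *If $\alpha>4\varepsilon$, every deterministic encoder in an $\varepsilon$-model of $\mu_0\to\mu_\alpha$ in $\mathcal M_N$ is injective.*

## 5 Conclusions

We determined the worst-case latent size needed to make CARL's reward and consistency terms small for one policy update, with the exact leading exponent at every step size. Restricting the losses to two policies removes all dependence on the number of observations. It leaves a number of bits that is exponential in $\alpha/\sqrt\varepsilon$.

Open questions include **1)** whether the factor $\ln(1/\varepsilon)$ in Theorem 2 is necessary, **2)** what the law becomes when the trust region is imposed at every latent state, and **3)** whether Corollary 6 extends to runs through arbitrary intermediate policies.

## Broader Impact

This work is theoretical. It shows that a consistency loss can demand far more capacity than good control does, so a large loss is not by itself evidence of a poor controller.

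## References

- A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani. Dense quantum coding and quantum finite automata. *JACM*, 2002.
- P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 1981.
- B. Cui, Y. Chow, M. Ghavamzadeh. Control-aware representations for model-based reinforcement learning. arXiv:2006.13408, 2020.
- F. Delgrange, R. Avalos, W. Röpke. Deep SPI: Safe policy improvement via world models. arXiv:2510.12312, 2025.
- G. Delimpaltadakis, G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.
- C. Gelada et al. DeepMDP: Learning continuous latent space models for representation learning. *ICML*, 2019.
- D. Hafner et al. Dream to control: Learning behaviors by latent imagination. *ICLR*, 2020.
- M. Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.
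- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- N. Levine et al. Prediction, consistency, curvature: Representation learning for locally-linear control. *ICLR*, 2020.
- X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- J. Schulman et al. Trust region policy optimization. *ICML*, 2015.
- J. Subramanian, A. Sinha, R. Seraj, A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 2022.
- S. Verdú, T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 1994.
- M. Watter et al. Embed to control: A locally linear latent dynamics model for control from raw images. *NIPS*, 2015.

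## A Proof of the Lower Bound

We work under the hypotheses of Theorem 3 and write $t^+=\max(t,0)$. We use two standard inequalities, valid for every event $S$ and every bounded $f$ with $\inf f>0$:

$$\big(\sqrt{Q(S)}-\sqrt{Q'(S)}\big)^2\le D_{\rm KL}(Q\|Q'),\tag{2}$$

$$\mathbb E_Q\ln f-\mathbb E_{Q'}f+1\le D_{\rm KL}(Q\|Q').\tag{3}$$

For $d\le N$, let $\mathcal X_d$ be the set of observations whose labels vanish on all words of length at least $d$. If $X$ is uniform on $\mathcal X_d$, then $X^0$ and $X^1$ are independent and uniform on $\mathcal X_{d-1}$.

Let $Z\sim E(\cdot|X)$ have marginal law $q_d$, and define the information density

$$\iota_d(x,z)=\log_2\frac{dE(\cdot|x)}{dq_d}(z),\qquad I_d=\iota_d(X,Z).$$

Choose versions such that $\mathbb E_X2^{\iota_d(X,z)}=1$ for every $z$. If $\tilde Z\sim q_d$ is independent of $X$, then for every $f\ge0$,

$$\mathbb E\big[2^{-I_d}f(X,Z)\big]\le\mathbb Ef(X,\tilde Z).\tag{4}$$

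Since $(-t)^+\le2^{-t}$ and $\mathbb EI_d$ is the mutual information, we get

$$\mathbb EI_d^+\le\mathrm{Cap}(E)+1\le2\,\mathrm{Cap}(E).\tag{5}$$

The last step uses $\mathrm{Cap}(E)\ge1$, which holds because $\pi$ recovers the root label from $Z$.

We first show that the information density is rarely small.

**Lemma 8.** *For integers $m\ge1$ and $2m\le d\le N$, we have $\Pr(I_d\le m)\le4m^2\varepsilon+2^{-m}$.*

*Proof.* From a latent state $z_0$, run the chain $F_\pi$. At each state $z_j$, independently sample an action from $\pi$ and record its label $c_j$. Say that $(c_0,\dots,c_{t-1})$ *fits* $x$ if it lists the labels along some downward path from the root of $x$. Let $e_t$ be the maximum over $x$ of the probability that the word does not fit $x$ when $z_0\sim E(\cdot|x)$.

Admissibility gives $c_0=x_\emptyset$ almost surely, so $e_1=0$. A word of length $t+1$ then fails only if its last $t$ letters fit neither $x^0$ nor $x^1$. These letters are generated from $z_1$, which has the predicted law.

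The true law is a mixture of $E(\cdot|x^0)$ and $E(\cdot|x^1)$. If $z_1$ had that law, failure would have probability at most $e_t$. Data processing and (2) give $\sqrt{e_{t+1}}\le\sqrt{e_t}+\sqrt\varepsilon$. Hence $e_t\le t^2\varepsilon$.

Take $t=2m$. A fixed word fits a uniform $X\in\mathcal X_d$ with probability at most $2^{t-1}4^{-t}\le2^{-2m}$. By (4), the probability that the word fits and $I_d\le m$ is at most $2^m2^{-2m}$. Adding $e_{2m}$ proves the claim. ∎

Take $m=\lfloor\varepsilon^{-1/2}/4\rfloor$. If $m\ge2$, the lemma gives $\mathbb EI_N^+\ge m/2$. If $m<2$, we use $\mathrm{Cap}(E)\ge1$. In both cases, for an absolute constant $c_0>0$,

$$\mathrm{Cap}(E)\ge c_0\,\varepsilon^{-1/2}.\tag{6}$$

We next show that consistency with two policies makes the information density grow with $d$. Let $\psi>0$ be bounded, nondecreasing, $\lambda$-Lipschitz, and constant on $[-\infty,0]$. Define

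$$\varphi(t)=\sup\{\psi(s)+\psi(s')-\psi(s+s'):\ s,s'\ge0,\ s+s'\le t^+\}.$$

Then $\varphi$ is nondecreasing and $\psi(0)\le\varphi\le\psi$. It is also $\lambda$-Lipschitz, because decreasing $s$ and $s'$ by a total of $h$ lowers the expression by at most $\lambda h$. Put

$$\Phi=\psi+\varphi,\qquad\Gamma=\alpha\ln\frac\psi\varphi+(\ln\psi-\psi+1)+(\ln\varphi-\varphi+1).$$

**Lemma 9.** *For $1\le d\le N$,*

$$\mathbb E\Phi(I_d)-\mathbb E\Phi(I_{d-1})\ge\mathbb E\Gamma(I_{d-1})-2\varepsilon-64\lambda.$$

*Proof.* At each $x$, take two convex combinations of $\pi$ and $\pi_+$ that choose $i=1$ with probabilities exactly $p$ and $p+\alpha$. The weights may depend on $x$. By convexity of KL, both combinations have consistency loss at most $\varepsilon$ at $x$. Their latent kernels $G_x,G'_x$ are each dominated by $2\bar F$, where $\bar F=(F_\pi+F_{\pi_+})/2$ does not depend on $x$.

Write $\iota=\iota_{d-1}$. Apply (3) to the two combinations, with the respective test functions

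$$f(x,z)=\max\{\psi(\iota(x^0,z)),\varphi(\iota(x^1,z))\},$$

$$f'(x,z)=\max\{\varphi(\iota(x^0,z)),\psi(\iota(x^1,z))\}.$$

Add the two inequalities and average over uniform $X\in\mathcal X_d$.

*True laws.* When the next observation is $X^i$, bound each maximum from below by its $X^i$ term. The logarithmic terms then total at least

$$(1+\alpha)\,\mathbb E\ln\psi(I_{d-1})+(1-\alpha)\,\mathbb E\ln\varphi(I_{d-1})=\mathbb E\Gamma(I_{d-1})+\mathbb E\Phi(I_{d-1})-2.\tag{7}$$

*Predicted laws.* Given $(X,Z)$, independently draw $Y\sim G_X(\cdot|Z)$ and $Y'\sim G'_X(\cdot|Z)$. Set

$$s_i=\iota(X^i,Y)^+,\qquad s_i'=\iota(X^i,Y')^+,\qquad j=\max\{s_0+s_1',\ s_1+s_0'\}.$$

We claim that $f(X,Y)+f'(X,Y')\le\Phi(j)$. There are four ways to choose one term from each maximum. Three of them contain at most one $\psi$, and are bounded using monotonicity and $\varphi\le\psi$. For the fourth, the definition of $\varphi$ gives

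$$\psi(s_0)+\psi(s_1')\le\varphi(j)+\psi(s_0+s_1')\le\Phi(j).$$

For every fixed $y$ we have $\mathbb E_X2^{\iota(X^i,y)^+}\le2$. Since $X^0$ and $X^1$ are independent, $\mathbb E_X2^j\le8$ when $Y,Y'$ are replaced by any fixed values. Now apply (4) and bound both kernels by $2\bar F$. This gives $\mathbb E2^{j-I_d}\le32$, and so $\mathbb E(j-I_d)^+\le32$. Since $\Phi$ is nondecreasing and $2\lambda$-Lipschitz,

$$\mathbb E[f(X,Y)+f'(X,Y')]\le\mathbb E\Phi(I_d)+64\lambda.\tag{8}$$

Substituting (7) and (8) into the summed inequalities (3) proves the lemma. ∎

**Proof of Theorem 3.** It suffices to fix $\eta<1/4$ and prove the bound with $3\eta$ in place of $\eta$. For bounded $\Lambda$, the bound follows from (6). Below, $O(\cdot)$ and $o(\cdot)$ refer to $\Lambda\to\infty$ with $\eta$ fixed, uniformly in all other parameters. Note that $\varepsilon\le2\boldsymbol\pi^2/\Lambda^2=o(1)$.

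*The test function.* Set

$$m=\Big\lceil\frac{\sqrt\Lambda}{\alpha}\Big\rceil,\qquad W=\frac{1-\eta}{1+\eta}\Lambda.$$

Then $m\to\infty$ and $m^2\varepsilon=O(1/\Lambda)$. For $\ell\in[0,W]$, let

$$\theta(\ell)=\frac{(1+\eta)\boldsymbol\pi}{\Lambda}\Big(\ell-\frac W2\Big),\qquad g(\ell)=\sqrt{2\varepsilon}\,\tan\theta(\ell).$$

Since $|\theta|\le(1-\eta)\boldsymbol\pi/2$, we have $g=O(\sqrt\varepsilon)$ and

$$g'=(1+\eta)\frac\varepsilon\alpha\sec^2\theta=o(\sqrt\varepsilon).\tag{9}$$

Define $\psi(t)=1+g(\log_2(t/m))$ on $[m,m2^W]$, and extend it continuously by constants. Its Lipschitz constant is $\lambda=O(\varepsilon/(\alpha m))=o(\varepsilon)$. Both $\psi$ and $\varphi$ are $1+O(\sqrt\varepsilon)$, so $\Gamma\ge-O(\varepsilon)$ everywhere.

*A lower bound on $\Gamma$.* Let $t\in[4m,m2^W]$ and $\ell=\log_2(t/m)$. Let $g_*$ be the minimum of $g'$ on $[\ell-2,\ell]$, so that $g_*=(1-o(1))g'(\ell)$. For $0\le s\le s'$ with $s+s'\le t$, we claim that

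$$[\psi(t)-\psi(s)]+[\psi(s+s')-\psi(s')]\ge2g_*.$$

If $s\le t/4$, the first bracket alone suffices. Otherwise all four arguments lie in $[t/4,t]$, and the sum is at least $g_*\log_2\frac{t(s+s')}{ss'}\ge2g_*$.

It follows that $\psi(t)-\varphi(t)\ge2g_*$. Taking $s=s'=t/2$ in the definition of $\varphi$ also gives $\psi(t)-\varphi(t)\le2\max g'=o(\sqrt\varepsilon)$.

Now use $\ln(\psi/\varphi)\ge(\psi-\varphi)/\psi$, equation (9), and the expansion $\ln y-y+1=-(y-1)^2/2+O(|y-1|^3)$. We obtain

$$\Gamma(t)\ge2(1+\eta)\varepsilon\sec^2\theta-2\varepsilon\tan^2\theta-o(\varepsilon)\ge2(1+\eta)\varepsilon-o(\varepsilon).\tag{10}$$

*Telescoping.* Suppose that $\mathrm{Cap}(E)\le m2^W/\Lambda$, and let $8m<d\le N$. Lemma 8 gives $\Pr(I_{d-1}\le4m)=o(1)$. Markov's inequality and (5) give $\Pr(I_{d-1}>m2^W)\le2/\Lambda$. So (10) applies to $I_{d-1}$ with probability $1-o(1)$. For large $\Lambda$, Lemma 9 yields

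$$\mathbb E\Phi(I_d)-\mathbb E\Phi(I_{d-1})\ge\eta\varepsilon.$$

There are at least $1/(2\varepsilon)$ such values of $d$, so the increments total at least $\eta/2$. This is impossible, because the range of $\Phi$ has length $O(\sqrt\varepsilon)$. Hence, for large $\Lambda$,

$$\mathrm{Cap}(E)>\frac{m2^W}{\Lambda}\ge\boldsymbol\pi\sqrt{2/\varepsilon}\;\Lambda^{-3/2}\,2^{(1-2\eta)\Lambda}\ge\varepsilon^{-1/2}\,2^{(1-3\eta)\Lambda}.\qquad∎$$

**Two actions.** Use binary labels and actions $a\in\{0,1\}$. With $i=\mathbf 1\{a=x_\emptyset\}$, let action $a$ earn $i$ and lead to $x^i$. Consider the step from always taking $i=0$ to taking $i=1$ with probability $\alpha$.

In Lemma 8, record the label $1-a$, and let "fits" refer only to the leftmost path. The true law under $\pi$ is $E(\cdot|x^0)$, so the recursion for $e_t$ still holds. A fixed word fits with probability $2^{-t}$. The rest of the proof is unchanged, with $p=0$. Duplicating actions gives the lower bound of Theorem 2 for every $|\mathcal A|\ge2$.

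## B Proof of the Upper Bound

We first construct the distributions of the two counters. For a positive probability vector $v$ on $\{0,\dots,M\}$, extended by zero, write

$$v_-(s)=v(s-1),\qquad\delta=\frac{v_-}{v}-1,\qquad\chi(v)=\sum_{s=0}^Mv(s)\Big(\delta(s)^2+\big((-\delta(s))^+\big)^3\Big).$$

**Lemma 10.**

*(a) If $\beta\in[0,1]$ and $u=(1-\beta)v+\beta v_-$, then $\sum_{s\le M}u\ln(u/v)\le\beta^2\chi(v)/2$.*

*(b) For integers $n\ge3$ and $J\ge1$, there is such a $v$ with $M=n-2+J$, $v(M)\le2^{-2^J}$ and*

$$\chi(v)\le4\boldsymbol\pi^2/n^2+O(n^{-3}\ln n).$$

*The implied constant is absolute.*

*Proof.* (a) For $y\ge-1$,

$$(1+y)\ln(1+y)-y\le\tfrac12y^2+\tfrac12\big((-y)^+\big)^3.$$

For $y\ge0$ this follows by differentiating twice. For $y<0$ it follows from the series $\sum_{k\ge2}|y|^k/(k(k-1))$ for the left side. Take $y=\beta\delta(s)$, multiply by $v(s)$, and sum, using $\sum_{s\le M}(u-v)\le0$.

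(b) Let $t_j=\sin(\boldsymbol\pi j/n)$. Take $v$ proportional to $h$, where

$$h(j-1)=t_j^2\quad(1\le j\le n-1),\qquad h(n-2+j)=t_1^2\,2^{1-j-2^j}\quad(0\le j\le J).$$

The two formulas agree at $n-2$. The total mass is at least $n/2$, which gives the bound on $v(M)$.

On the sine part, $\delta=2y_j+y_j^2$, where $y_j=(t_{j-1}-t_j)/t_j\in[-1,1]$. Its unnormalized contribution to $\chi$ is therefore at most

$$4\sum_j(t_{j-1}-t_j)^2+O\Big(n^{-3}\sum_j\frac1{t_j}\Big)\le8n\sin^2\frac{\boldsymbol\pi}{2n}+O(n^{-2}\ln n).$$

On the tail, $\delta\ge0$, and the $j$-th term is at most $h(n-3+j)^2/h(n-2+j)=t_1^22^{3-j}$. These terms sum to $O(n^{-2})$. Dividing by $n/2$ completes the proof. ∎

**Proof of Theorem 4.** We may assume $\eta\le1/20$ and prove the bound with exponent $(1+O(\eta))\Lambda$. We may also assume $\alpha\ge\sqrt\varepsilon$, since raising $\alpha$ to this value changes $\Lambda$ by at most a constant. Constants $C$ depend only on $\eta$ and $|\mathcal A|$. Put $\xi=2^{-2^J}$, with $J$ to be chosen last.

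By Lemma 10(b), for every $\sigma>0$ there is a distribution with $\chi\le\sigma^2$ and last mass at most $\xi$, whose largest index is at most

$$2\boldsymbol\pi(1+\eta)/\sigma+C+J.\tag{11}$$

*Parameters.* Suppose first that $\alpha\le1-\eta$, and set $\beta=(1+\eta)\alpha\le1-\eta^2$. Choose $w$ on $\{0,\dots,K\}$ and $v$ on $\{0,\dots,M\}$ with

$$\chi(w)\le2\eta\varepsilon,\qquad\chi(v)\le\min\{2(1-6\eta)\varepsilon/\beta^2,\ \eta^3/4\}.$$

By (11), we can take $K\le C\varepsilon^{-1/2}+J$ and $M\le(1+O(\eta))\Lambda+C+J$. Define

$$u=(1-\beta)v+\beta v_-,\qquad\rho(s)=\frac{\beta v(s-1)}{u(s)},\qquad\hat\alpha=\sum_sv(s)\rho(s).$$

Sum the identity

$$\frac{vv_-}{u}=\beta v+(1-\beta)v_--\beta(1-\beta)\frac{(v_--v)^2}{u}$$

over $0\le s\le M+1$. Using $u\ge(1-\beta)v$ for $s\le M$ and $u(M+1)=\beta v(M)$, we get

$$0\le\beta-\hat\alpha\le\beta\big(\beta\chi(v)+\xi\big).\tag{12}$$

Thus $\hat\alpha\ge\alpha$ once $\xi\le\eta/4$, and the decomposition (1) exists.

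*The model.* Let $\mathcal Z$ be the set of trees that the encoder can output. It is closed under taking children. Put $\zeta=\eta\varepsilon$. With probability $1-\zeta$, $F(\cdot|z,a)$ moves to the $a$-child of $z$, or stays at $z$ if there is none. With probability $\zeta$, it draws a uniform element of $\mathcal Z$.

The root has $b=1$ with probability $\hat\alpha$. By (1), $\pi\circ E=\mu$ and $\pi_+\circ E=\mu_+$. The reward bits are unbiased, so both reward losses vanish.

Since $\rho(0)=0$, every downward path branches at most $M$ times. A tree therefore has at most $(K+1)2^M$ nodes. It is described by its root counters and $O(\log|\mathcal A|+1)$ bits per node, so

$$\log_2|\mathcal Z|\le C(\varepsilon^{-1/2}+J)\,2^J\,2^{(1+O(\eta))\Lambda}.\tag{13}$$

*Consistency.* We treat $\pi$; the argument for $\pi_+$ uses $\nu_1$ in place of $\nu_0$. Fix $x$. Let $G_{b,k,s}$ be the law of $\mathrm{Tree}(x',k,s)$, where $x'\sim P(\cdot|x,a)$ and $a$ is drawn from $\nu(\cdot|x)$ if $b=0$ and from $\nu_0(\cdot|x)$ if $b=1$.

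The true law is the mixture of the $G_{b,k,s}$ with weights

$$Q(b,k,s)=\mathrm{Ber}_{\hat\alpha}(b)\,w(k)\,v(s).$$

Call a triple *good* if $k<K$ and $s+b\le M$. The remaining triples have $Q$-mass at most $2\xi$.

For a good triple, the encoder's root has counters $(k+1,s+b)$ and coin $b$ with probability

$$Q'(b,k,s)=w(k+1)\,v(s+b)\,\frac{\mathrm{Ber}_\beta(b)\,v(s)}{u(s+b)}.$$

Given this event, the $a_0$-child has law $G_{b,k,s}$. The predicted law thus dominates $(1-\zeta)\sum_{\rm good}Q'G+\zeta\,\mathrm{Unif}(\mathcal Z)$. Apply the log-sum inequality, pairing the remaining triples with the uniform part:

$$L_{\rm IV}(\pi,x)\le\sum_{\rm good}Q\ln\frac Q{Q'}+2\zeta+2\xi\ln\frac{|\mathcal Z|}\zeta.\tag{14}$$

The ratio factors as

$$\frac Q{Q'}=\frac{w(k)}{w(k+1)}\cdot\frac{u(s+b)}{v(s+b)}\cdot\frac{\mathrm{Ber}_{\hat\alpha}(b)}{\mathrm{Ber}_\beta(b)}.$$

Under $Q$, the counter $k$ is independent of $(b,s)$, and the good set is a product set. We can therefore bound the three contributions separately.

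1. The first is at most $\chi(w)/2\le\eta\varepsilon$, by Lemma 10(a) applied to $w$ with parameter $1$.

2. Under $Q$, the sum $s+b$ has law $u-(\beta-\hat\alpha)(v_--v)$. We have $\beta\ge\hat\alpha$ and $(v_--v)\ln(u/v)\ge0$. By Lemma 10(a), the second contribution is at most $\beta^2\chi(v)/2\le(1-6\eta)\varepsilon$.

3. Omitting the pair $(b,s)=(1,M)$ raises the Bernoulli KL divergence by $\hat\alpha v(M)\ln(\beta/\hat\alpha)\le\xi$. By (12), the third contribution is at most
$$\frac{(\beta-\hat\alpha)^2}{\beta(1-\beta)}+\xi\le\frac{2\beta^2\chi(v)^2+2\xi^2}{\eta^2}+\xi\le\eta\varepsilon+\frac{2\xi^2}{\eta^2}+\xi.$$

Substituting into (14) gives

$$L_{\rm IV}(\pi,x)\le(1-2\eta)\varepsilon+\xi\Big(1+\frac2{\eta^2}+2\ln\frac{|\mathcal Z|}{\eta\varepsilon}\Big).\tag{15}$$

*Large steps.* If $\alpha>1-\eta$, drop the counter $s$, always take $b=1$, and set $\hat\alpha=1$. Choose $w$ with $\chi(w)\le2(1-6\eta)\varepsilon$. Then $K\le(1+O(\eta))\Lambda+C+J$, and a tree has at most $2^{K+1}$ nodes, so (13) holds. Only the first factor of $Q/Q'$ remains, and it contributes at most $(1-6\eta)\varepsilon$. Hence (15) holds as well.

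*Choice of $J$.* Take the least $J$ with $2^J\ge C'(\Lambda+\ln(1/\varepsilon))$, for a sufficiently large constant $C'$. Since $\xi=2^{-2^J}$, we then have $\xi\le\eta/4$, and by (13) the last term of (15) is at most $2\eta\varepsilon$. Thus $L_{\rm IV}\le\varepsilon$.

Finally, $J\le C\varepsilon^{-1/2}$ and $2^J\le C\ln(1/\varepsilon)2^{\eta\Lambda}$. Inserting these bounds into (13) proves Theorem 4, and with it Theorem 2. ∎

## C Proofs of Lemma 1 and the Consequences

**Proof of Lemma 1.** Let $T_\mu$ be the Bellman operator of $\mu$. Since the reward loss vanishes,

$$T_\mu[V_\pi\circ E](x)-(V_\pi\circ E)(x)=\gamma\int V_\pi\;d\big(E\circ P_\mu-F_\pi\circ E\big)(\cdot|x).$$

We have $0\le V_\pi\le1/(1-\gamma)$. By Pinsker's inequality, the right side is at most $\gamma\sqrt{\varepsilon/2}/(1-\gamma)$ in absolute value. Contraction of $T_\mu$ gives $\|U_\mu-V_\pi\circ E\|_\infty\le\gamma\sqrt{\varepsilon/2}/(1-\gamma)^2$. Adding the same bound for $\mu_+$ proves the lemma. ∎

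**Proof of Corollary 5.** A model certifies a step of size $\alpha$ exactly when it is an $\varepsilon_\alpha$-model, where $\varepsilon_\alpha=\alpha^2(1-\gamma)^2/(2\gamma^2)$. At this loss level, $\Lambda=2\boldsymbol\pi\gamma/(1-\gamma)$ for every $\alpha$.

If $\varepsilon_\alpha\ge1/N$, Theorem 3 gives the lower bound. Otherwise, apply Theorem 3 with loss $1/N$ and step size $0$. It gives $\mathrm{Cap}(E)\ge c\sqrt N\ge c\,2^{7/(1-\gamma)}$, which is larger than required. Theorem 4 with $\alpha=1$ gives the matching upper bound. ∎

**Proof of Corollary 6.** Fix $\eta\in(0,1)$. By Theorem 3, every step within the budget satisfies

$$(1-\eta)\Lambda\le(\kappa-\tfrac12)\log_2(1/\varepsilon)+O(1).$$

By Theorem 4, a step is within the budget whenever

$$(1+\eta)\Lambda\le(\kappa-\tfrac12)\log_2(1/\varepsilon)-\log_2\ln(1/\varepsilon)-O(1).$$

The values of $\Lambda$ along a run sum to $\boldsymbol\pi\sqrt{2/\varepsilon}$. The first inequality gives the lower bound on $T$, and the second, with equal steps, gives the upper bound. Letting $\eta\to0$ completes the proof. ∎

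**Proof of Proposition 7.** Write $e(x)$ for the code of $x$, and suppose $e(x)=e(y)$. Admissibility gives $x_\emptyset=y_\emptyset$. The predicted laws at $x$ and $y$ coincide. By (2), the square roots of the true probabilities of any event at $x$ and at $y$ differ by at most $2\sqrt\varepsilon<\sqrt\alpha\le1$.

Under $\mu_0$, this forces $e(x^0)=e(y^0)$. Suppose that $e(x^1)\ne e(y^1)$. Then one of these two codes differs from $e(x^0)$. Under $\mu_\alpha$, it has true probability $\alpha$ at one observation and $0$ at the other, which is a contradiction.

Equal codes therefore imply equal root labels and equal codes for both subtrees. Induction on word length gives $x=y$. ∎
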